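# Can the Oracle Be Learned? The Minimax Price of Decoupled Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Tang and Koyejo showed that oracle synthetic gradients can beat backpropagation under a local sufficiency condition weaker than the Markov property. We determine the worst-case cost of removing the oracle. Suppose that all Jacobian products have norm at most $K>1$, and that the network is cut at $N$ interfaces, each carrying fewer than $b$ bits. With $n$ samples, the minimax mean squared error is

$$\min\Big\{\Big(\frac{K+1}{2}\Big)^{2N}\frac1n,\ \max\Big\{\frac1n,\frac1b\Big\}\Big\},$$

up to a factor $\log 2N$ and constants depending on $K$ and the interface size. The lower bound covers arbitrary interactive learning rules, on instances where the oracle has zero error. For unequal budgets, a one-line recursion gives the risk up to polynomial factors. We also find the sharp error amplification of every mixture of least-squares synthetic gradients with backpropagation.

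## 1 Introduction

Synthetic gradients [1, 2] let part of a network learn from a local prediction of its gradient. Zhang, Tang and Koyejo [3] recently made a statistical case for them. Their condition (A) asks for uncertainty in the feedback. Their condition (B) asks that each node's observation determine the conditional mean of its gradient. Under both conditions and a non-degeneracy assumption, oracle predictors improve on the mean squared error (MSE) of backpropagation [3, Theorem 2].

In practice the predictors must be learned. Theorem 3 of [3] allows predictors of a given accuracy, with a penalty exponential in depth. The expert example of [3] learns them at one interface of a particular network. Neither result says whether an exponential penalty is necessary, or whether a better learning rule would avoid it. We therefore ask:

> *Under condition (B), how many samples and how much communication does it take to do without the oracle?*

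We answer this for networks whose gradients do not explode, meaning that all Jacobian products have norm at most $K$. Throughout, $K>1$ and

$$\gamma:=\frac{K+1}{2}.$$

**There are three main findings.**

First, each narrow interface multiplies the minimax sample complexity by exactly $\gamma^2$. With $N$ equal interfaces, reaching a small MSE $\delta^2$ requires either $\Omega(\gamma^{2N}/\delta^2)$ samples or $\Omega(1/\delta^2)$ bits per interface. The latter is what backpropagation sends, up to numerical precision. This holds even when (A) and (B) are exact, the state has dimension two, and each predictor is a table with three entries.

Second, the lower bound is attained, including for unequal interfaces up to polynomial factors. The matching estimator backpropagates a subsample across wide interfaces and uses synthetic gradients at narrow ones.

Third, mixing weights $\lambda_j$ amplify both noise and violations of (B) by $\prod_j(\lambda_j+(1-\lambda_j)\gamma)$. This factor is sharp for every choice of weights.

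Section 2 explains where $\gamma$ comes from. Sections 3 and 4 give the model and the theorems, and Section 5 constructs the hard instance. The appendix contains related work and all proofs.

## 2 From Markov Observations to Mean Sufficiency

Cut each sample of a chain into segments. At every cut, randomly re-pair the segments that share the same observation. Tabular synthetic gradients compute the average of backpropagation over these re-pairings. If the observations are Markov, the re-paired data have the original distribution, so averaging cannot increase the MSE. This is the Rao–Blackwell argument known from value estimation [4].

Condition (B) does not make the re-paired data typical. Let $\beta=\sqrt{\gamma(\gamma-1)}$ and, for $\sigma=\pm1$, let

$$P_\sigma=\begin{pmatrix}\gamma&-\sigma\beta\\ \sigma\beta&1-\gamma\end{pmatrix}.$$

This matrix has trace one, determinant zero and Frobenius norm $2\gamma-1=K$. These facts and one multiplication give

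$$P_\sigma^2=P_\sigma,\qquad \|P_\sigma\|=K,\qquad P_\sigma P_{-\sigma}e_1=K\,P_\sigma e_1. \tag{1}$$

A sample that keeps one sign $\sigma$ has Jacobian products of norm $K$ at any depth. A re-paired sample changes sign with probability about $1/2$ at each cut, and each change costs a factor $K$. The mean cost per cut is $\gamma$.

This defeats one algorithm. A lower bound must also defeat rules that exploit (B) in other ways, or that communicate to discover how the segments fit together. We now define that larger class.

## 3 Problem Formulation: Decoupled Gradient Estimation

We use the layered graphs of [3]. Node $v$ computes $x_v=f_v(z_v;\theta_v)$, where its observation $z_v$ consists of its parents' outputs and any local noise. Terminal feedback is backpropagated to give gradients $g_v$.

Fix a target node, placed in layer 1 for convenience, with parameter gradient $g^\theta$. The task is to estimate $\mathbb E g^\theta$ from $n$ i.i.d. samples. Only the target and its descendants carry this gradient, so we restrict each layer to those nodes.

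**Definition 1 (Stability).** An instance is *$K$-stable* if, almost surely, the terminal feedback has norm at most 1 and every product of consecutive layer Jacobians has operator norm at most $K$. The parameter Jacobian counts as the first of these Jacobians.

On such an instance, backpropagation has MSE at most $K^2/n$.

Choose cut layers $1<t_1<\dots<t_N\le L$, where $L$ is the last layer. Let $G_j$ stack the gradients in layer $t_j$, and suppose it has dimension at most $d$. Put $G_0=g^\theta$. The transposed Jacobians $A_j$ between cuts satisfy

$$G_{j-1}=A_jG_j,\qquad \|A_i\cdots A_j\|\le K,\qquad \|G_j\|\le K.$$

**Definition 2 (Sufficiency).** Let $\mathcal F_v$ be generated by the observations of $v$ and its non-input ancestors. Over the nodes of cut $j$, define

$$h_j=\big(\mathbb E[g_v\mid z_v]\big)_v,\qquad h_j^+=\big(\mathbb E[g_v\mid\mathcal F_v]\big)_v,\qquad \epsilon^2=\max_j\mathbb E\|h_j-h_j^+\|^2 .$$

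Condition (B) of [3] says that, at every non-input node, $\mathbb E[g_v\mid z_v]$ is unchanged by also conditioning on the observations of extended ancestors. These are the non-input ancestors together with nodes reached through shared parents. In particular, (B) implies $\epsilon=0$.

We assume that the coordinates of $\mathbb E[g_v\mid z_v]$ lie in the span of $S_v\ge1$ known features of $z_v$, with $\sum_vS_v\le S$ at each cut. In the *tabular* case, these features are the indicators of the possible values of $z_v$.

**Definition 3 (Decoupled Estimator).** Put $t_0=1$ and $t_{N+1}=L$. Module $j\in\{0,\dots,N\}$ sees, for every sample, the observations in layers $t_j,\dots,t_{j+1}$. Module $N$ also sees the terminal feedback. An estimator with integer budgets $b_1,\dots,b_N\ge1$ works as follows.

1. Each module publishes the empirical distribution of its data, free of charge. We call this its *histogram*.
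2. The modules exchange bits interactively, on a fixed schedule and with shared randomness. Fewer than $b_j$ bits pass between modules $\{0,\dots,j-1\}$ and modules $\{j,\dots,N\}$.
3. Module 0 outputs an estimate.

Computation is unrestricted, and all modules see the same samples in the same order.

The case $b_j=1$ already includes fully synthetic propagation with any predictor class, fitted by any procedure that depends only on the histograms. Rules that exchange further information about individual samples or minibatches are charged for those bits.

**Definition 4 (Least-Squares Synthetic Gradients).** Fix weights $\lambda_j\in[0,1]$ and sample sizes $1\le n_1\le\dots\le n_N\le n$. By default, $n_j=n$. Let $\hat\Pi_j$ replace each node's component by its least-squares fit on that node's features, using the first $n_j$ samples. Starting from $\tilde G_N=G_N$, compute on those samples

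$$\tilde G_{j-1}=A_jM_j\tilde G_j,\qquad M_j=\lambda_jI+(1-\lambda_j)\hat\Pi_j .$$

Output the mean of $\tilde G_0$ over the first $n_1$ samples, and write $\tilde\Delta^2$ for its MSE.

This is the propagation rule of [3] with learned predictors. All our upper bounds for it follow from one lemma.

**Lemma 1.** *Let $\Gamma_j=\prod_{i\le j}(\lambda_i+(1-\lambda_i)\gamma)$ and $r(m)=K^2S/\sqrt m+K\epsilon$. On every $K$-stable instance,*

$$\tilde\Delta\le r(n_1)+K\sum_{j=1}^N(1-\lambda_j)\,\Gamma_{j-1}\,r(n_j).$$

## 4 The Price of Decoupling

Below, $c$ is a positive absolute constant, while $c_K$ and $C_K$ are positive and depend only on $K$.

### 4.1 Minimax Risk Under Exact Sufficiency

Define $R:=R_1$ by the backward recursion

$$R_{N+1}=\frac1n,\qquad R_j=\min\Big\{\gamma^2R_{j+1},\ \max\Big\{R_{j+1},\frac1{b_j}\Big\}\Big\}. \tag{2}$$

The two terms in the minimum are the cost of predicting the gradient at cut $j$ and the cost of sending it for about $b_j$ samples. When all budgets equal $b$,

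$$R=\min\big\{\gamma^{2N}/n,\ \max\{1/n,1/b\}\big\}.$$

**Theorem 1 (Lower Bound).** *For all $K>1$, $N$, $n$ and budgets $b_1,\dots,b_N$, there are a network and two data distributions with the following properties.*

1. *Both instances are $K$-stable and tabular, with $d=2$ and $S=3$. They satisfy (A), (B) and Assumption 1 of [3].*
2. *Oracle synthetic gradients have zero MSE at the target node.*
3. *Every decoupled estimator has MSE at least $cR/N^4$ on one of the two instances. If the budgets are equal, the bound improves to $c_KR$.*

The estimator may know the network and both candidate distributions. Thus no way of learning the predictors across narrow interfaces preserves the guarantee of [3, Theorem 2].

**Theorem 2 (Upper Bound).** *For every network with features as above, the following guarantees are achievable over all $K$-stable distributions satisfying (B).*

1. *With equal budgets, a decoupled estimator has MSE at most $C_K\big(S^2+d\log(2dN)\big)R$. For $b=1$, the bound improves to $C_KS^2R$.*
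2. *In the tabular case there is $\ell=O\big(Sd\,(N\log(2Kd)+\log n)\big)$ such that, for any budgets $b_j>\ell$, a decoupled estimator has MSE at most $C_KS^2N^2\ell R$.*

In particular, for fixed $K>1$, $d\ge2$ and $S\ge3$, the minimax risk from histograms alone is $\Theta(\min\{1,\gamma^{2N}/n\})$, uniformly in $N$ and $n$.

### 4.2 Mixing Weights Under Approximate Sufficiency

A mixture with $\lambda_j>0$ transmits per-sample gradients, so it uses a large budget and escapes the exponential regime of Theorem 1. It nevertheless pays for its synthetic part.

**Theorem 3.** *Let $\Gamma=\Gamma_N$. On every $K$-stable instance, least-squares synthetic gradients satisfy*

$$\tilde\Delta\le\frac{2K^2}{K-1}\,\Gamma\Big(\frac{KS}{\sqrt n}+\epsilon\Big).$$

*Conversely, let $n\ge N^2$. There is a $K$-stable tabular instance satisfying (A) and (B) on which $\tilde\Delta\ge\Gamma/(2\sqrt n)$ for all weights. For each $\epsilon_0\in(0,\beta]$, there is a $K$-stable tabular instance with $\epsilon\le\epsilon_0$ on which the bias is at least $(\Gamma/2-\gamma)\epsilon_0/\beta$ for all weights.*

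The bias bound behind [3, Theorem 3] grows at each layer by the Jacobian bound times the fan-out. For stable networks, Theorem 3 replaces this growth by $\Gamma$, and no smaller order is possible.

Writing $\tau=\sum_j(1-\lambda_j)$, we have $\gamma^\tau\le\Gamma\le e^{(\gamma-1)\tau}$. So, for fixed $K$ and $S$ and under (B), a mixture keeps the worst-case rate $1/n$ exactly when its *total* synthetic weight $\tau$ stays bounded.

## 5 An Example of a Gated Recurrent Network with Early Stops

**The network.** Let $L=2N+2$ and $t_j=2j$. The target outputs $x_1=\theta e_1\in\mathbb R^2$, and

$$x_l=H(u_l)^\top x_{l-1},\qquad l=2,\dots,L.$$

We estimate the gradient at $\theta=0$. The inputs $u_l$ lie in $\mathbb R^5$, whose basis vectors we name $\mathsf{idle}$, $\mathsf{gate}_\pm$ and $\mathsf{stop}_\pm$. The map $H$ is linear, with

$$H(\mathsf{gate}_\sigma)=P_\sigma,\qquad H(\mathsf{idle})=H(\mathsf{stop}_\pm)=I.$$

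In the layered formalism, each $u_l$ arrives from layer 0 along its own line of identity nodes. These nodes are not descendants of the target and belong to no module.

**The data.** Fix parameters $\pi_j,q_j,\eta_j\in[0,1]$ and $a_{N+1}\in[0,1)$, with $q_j<1$. For $s=\pm1$, a sample from $\mathcal D_s$ draws a uniform sign $\sigma$ and starts with $u_2=\mathsf{idle}$. At stage $j=1,\dots,N$, a sample that is still running does one of two things.

- With probability $1-q_j$, it continues. Then $u_{2j+1}=(1-\pi_j)\,\mathsf{idle}+\pi_j\,\mathsf{gate}_\sigma$ and $u_{2j+2}=\mathsf{idle}$.
- With probability $q_j$, it stops. A fair coin decides whether it is *marked*. It then draws a sign $\zeta$, with mean $-s\eta_j\sigma$ if marked and mean zero otherwise. All remaining inputs are $\mathsf{stop}_\zeta$, and the terminal feedback is $\zeta e_2$.

A sample that never stops receives feedback $ye_1$, where $y$ is an independent sign with mean $sa_{N+1}$. Since $x_L=0$, each feedback is the gradient of a squared loss with a suitable label.

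**Lemma 2.** *Put $\alpha_j=1+\pi_j(\gamma-1)$ and suppose that*

$$a_j=(1-q_j)\alpha_ja_{j+1},\qquad q_j\eta_j=2(1-q_j)\pi_j\beta a_{j+1}\qquad(1\le j\le N). \tag{3}$$

*Then $\mathcal D_s$ has properties 1 and 2 of Theorem 1, and $\mathbb Eg^\theta=sa_1$.*

Each gate enlarges the mean gradient but adds a component that depends on $\sigma$. Early stops cancel that component, which restores (B). No module sees both $\sigma$ and $\zeta$ for the same sample. To learn $s$, the modules must therefore detect either the tiny bias of $y$ or a weak correlation across a cut.

## 6 Discussion, Limitations, and Future Work

Weakening the Markov property to condition (B) costs an oracle nothing. It costs a decoupled learner a factor $\gamma^2$ per narrow interface. Ordinary least squares already achieves this factor, so better predictor training cannot remove it.

Our results are worst-case statements at a fixed parameter value, and they are compatible with the gains found in [3] on particular tasks. The hard instance uses dependent inputs arriving over time and a state that does not record them. For unequal budgets, the polynomial gap between Theorems 1 and 2 remains open. We do not analyze complete training runs.

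# Appendix

## A Related Work

**Synthetic Gradients.** The closest work is [3], whose framework and conditions we adopt. Convergence given accurate predictors is studied in [2], and [5] reports better learning with less bootstrapping. Error bounds for truncated backpropagation [6, 7] rely on decay of gradients or Jacobian products, which we do not assume. None of these works gives a lower bound over all ways of learning the predictors.

**Value Estimation.** The benefits of bootstrapping with Markov states are analyzed in [4, 8]. Hiding a tiny terminal signal that realizability amplifies backward is an idea of Wang, Foster and Kakade [9]. Jia et al. [11], following [10], show that aggregating states of equal value can cause exponential blow-up. Together, [10] and [12] separate transition data from trajectory data, and [13] gives an exponential bound under history-dependent logging.

These lower bounds concern a mismatch between the data and a target policy. Our data come from the target distribution, and the sample mean is accurate. Beyond an exponential separation, we obtain the exact base and its dependence on communication.

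**Tools.** We use the interactive data-processing inequality of [14], which builds on [15]. Writing a projection as the average of the identity and a reflection is the device behind Buzano's inequality [16]. Unbiased rounding is standard in gradient compression [17].

## B Proof of Lemma 1

Call a random array $U=(U_1,\dots,U_m)$ *symmetric* if permuting the first $m$ samples permutes its entries accordingly. For such arrays, put

$$\|U\|_*^2=\mathbb E\|U_1\|^2=\mathbb E\,\frac1m\sum_i\|U_i\|^2 .$$

All arrays below are symmetric. Restricting to a prefix of the samples preserves this norm and commutes with multiplication by Jacobians, so we leave restrictions implicit.

**Amplification.** Write

$$M_i=(1-p_i)I+p_i(2\hat\Pi_i-I),\qquad p_i=(1-\lambda_i)/2.$$

Since $\hat\Pi_i$ is an orthogonal projection for the empirical inner product, $2\hat\Pi_i-I$ preserves $\|\cdot\|_*$. Now expand $A_1M_1\cdots M_{j-1}A_j$. A term with $k$ reflections contains $k+1$ uninterrupted Jacobian products, so its norm is at most $K^{k+1}$. Hence

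$$\|A_1M_1\cdots M_{j-1}A_jU\|_*\le K\prod_{i<j}(1-p_i+p_iK)\,\|U\|_*=K\Gamma_{j-1}\|U\|_*. \tag{4}$$

**An oracle comparison.** Define

$$\bar G_N=G_N,\qquad \bar G_{j-1}=A_j\big(\lambda_j\bar G_j+(1-\lambda_j)h_j\big).$$

Then $\bar G_j$ is a convex combination, with deterministic weights, of $G_j$ and the vectors $A_{j+1}\cdots A_kh_k$ for $k>j$. A cut has at most $S$ nodes, so $\|h_k\|\le K\sqrt S$ and $\|\bar G_j\|\le K^2\sqrt S$.

Let $\Pi_j$ take the conditional expectation of each node's component given $z_v$. Put $\Pi_0=\mathbb E$ and $h_0=\mathbb Eg^\theta$.

The $(v,w)$ block of $A_{j+1}\cdots A_k$ is $\mathcal F_w$-measurable. It vanishes unless $v$ is an ancestor of $w$, and in that case $z_v$ is also $\mathcal F_w$-measurable. The tower property therefore gives

$$\Pi_j(A_{j+1}\cdots A_kh_k^+)=\Pi_j(A_{j+1}\cdots A_kG_k)=h_j.$$

Replacing $h_k^+$ by $h_k$ changes the left side by at most $K\epsilon$ in $L^2$. By convexity,

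$$\|\Pi_j\bar G_j-h_j\|_*\le K\epsilon. \tag{5}$$

**Regression error.** Since $\hat\Pi_jh_j=h_j$, we have

$$\xi_j:=\hat\Pi_j\bar G_j-h_j=\hat\Pi_j(\bar G_j-\Pi_j\bar G_j)+\hat\Pi_j(\Pi_j\bar G_j-h_j).$$

For the first term, fix a node $v$ and condition on its observations. The residuals are independent and centered, with second moments at most $K^4S$. The least-squares projection matrix has trace at most $S_v$. Node $v$ thus contributes at most $K^4SS_v/n_j$ to the squared norm. Summing over $v$ and using (5) for the second term gives $\|\xi_j\|_*\le r(n_j)$.

**Conclusion.** Subtracting the two recursions yields

$$\tilde G_{j-1}-\bar G_{j-1}=A_jM_j(\tilde G_j-\bar G_j)+(1-\lambda_j)A_j\xi_j .$$

Unrolling this and applying (4), we obtain

$$\|\tilde G_0-\bar G_0\|_*\le K\sum_j(1-\lambda_j)\Gamma_{j-1}r(n_j).$$

Finally, by (5) and the bound on $\|\bar G_0\|$, the sample mean of $\bar G_0$ is within $r(n_1)$ of $h_0$ in $L^2$. The triangle inequality completes the proof. ∎

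## C Proof of Lemma 2

Along a sample, every layer Jacobian lies on the segment between $I$ and $P_\sigma$. By (1), this segment is closed under multiplication and its elements have norm at most $K$. The parameter Jacobian and the feedback have norm one. This proves stability.

All activations are zero. The observation at a cut is therefore determined by one of $\mathsf{idle}$, $\mathsf{stop}_+$ and $\mathsf{stop}_-$, so $S=3$.

We next check (B). Input lines receive zero gradient, because $x_{l-1}=0$. No two nodes share a parent, so the extended ancestors of layer $l$ reveal only $u_2,\dots,u_l$. By the tower property, it suffices to show that $\mathbb E[g_l\mid\sigma,u_2,\dots,u_l]$ depends only on $u_l$.

If $u_l=\mathsf{stop}_\zeta$, this mean is $\zeta e_2$. We claim that it is $sa_je_1$ for a running sample at layer $2j$. This holds for $j=N+1$. If it holds for $j+1$, then at layer $2j$ the mean is

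$$(1-q_j)\,sa_{j+1}\big(\alpha_je_1+\pi_j\sigma\beta e_2\big)-q_j\,\frac{s\eta_j\sigma}{2}\,e_2=sa_je_1,$$

by (3). For a running sample at layer $2j+1$, the mean is $sa_{j+1}e_1$. The target itself has no history. This proves (B) and gives $\mathbb Eg^\theta=sa_1$.

The oracle prediction at layer 2 is the constant $sa_1e_1$, so the oracle estimate is exact.

The feedback is random while the output is constant, which is case (A.1) of [3]. The coefficient of $y$ in $\mathbb E[g^\theta\mid y]$ is at least $\prod_j(1-q_j)>0$, while the target and its child have constant observations. Conditioning on the noise source $y$ thus changes the conditional mean of $g^\theta$. This is Assumption 1 of [3]. ∎

## D Proof of Theorem 1

Entropies and divergences are in nats. We use one published inequality.

**Lemma 3 ([14, equation (10)]).** *Let $(X,Y)$ consist of finitely many i.i.d. pairs of uniform signs with correlation $\rho$. Alice holds $X$, Bob holds $Y$, and they run a randomized interactive protocol with transcript $T$. Then*

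$$D\big(\mathbb P^\rho_{X,T}\,\big\|\,\mathbb P^0_{X,T}\big)\le\rho^2\,I(T;X,Y),$$

*where the mutual information is computed under correlation $\rho$.*

Private coins may be reused across rounds. Indeed, given a party's input and the transcript so far, its coins remain independent of the other party's input.

The next lemma shows that all the free histograms together are worth only a constant number of bits. The unmarked samples were included for this purpose.

**Lemma 4.** *Let $\psi$ be a bit computed by module 0 of a decoupled estimator. In the example of Section 5, whether or not (3) holds, replacing $\eta_j$ by zero changes $\Pr(\psi=1)$ by at most $\eta_j\sqrt{3b_j/2}$.*

*Proof.* Condition on the following information:

- the shared randomness;
- which samples stop at stage $j$, and which of those are marked;
- the complete data of all other samples.

Its law does not depend on $\eta_j$. Suppose that $m$ samples stop at stage $j$ and that $k$ of them are unmarked.

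Let Alice simulate modules $0,\dots,j-1$ and let Bob simulate the rest. On these $m$ samples, Alice's data are determined by the signs $\sigma$, and Bob's by the signs $\zeta$. The marked signs form a pair $(X,Y)$ as in Lemma 3, with $\rho=-s\eta_j$. The unmarked signs serve as independent private coins.

Alice first announces the number $C$ of positive signs among her $m$ signs. Bob announces his count $C'$. Given the conditioning, these two counts determine every histogram. The parties then simulate the messages crossing cut $j$, and Alice announces $\psi$. This takes at most $b_j$ further bits.

Let $\mathsf H_m$ be the entropy of $\mathrm{Bin}(m,1/2)$. Each count has this distribution. Given $(X,Y)$, the counts are independent shifted copies of $\mathrm{Bin}(k,1/2)$. Thus

$$I(T;X,Y)\le2\mathsf H_m-2\mathsf H_k+b_j\ln2 .$$

The maximum-entropy bound for integer variables gives $2\mathsf H_m\le\ln\big(2\pi e(m/4+1/12)\big)$. Every atom of $\mathrm{Bin}(k,1/2)$ has mass at most $(k+1)^{-1/2}$, so $2\mathsf H_k\ge\ln(k+1)$.

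Given $m$, we have $k\sim\mathrm{Bin}(m,1/2)$, and so $\mathbb E[(m+1)/(k+1)]\le2$. By Jensen's inequality,

$$\mathbb E[2\mathsf H_m-2\mathsf H_k]\le\mathbb E\ln\frac{\pi e(m+1)}{2(k+1)}\le\ln(\pi e).$$

Now average Lemma 3 over the conditioning. The divergence between the two laws of $\psi$ is at most

$$\eta_j^2\big(\ln(\pi e)+b_j\ln2\big)\le3\eta_j^2b_j.$$

Pinsker's inequality finishes the proof. ∎

**Choice of parameters.** By (2), the number $\alpha_j:=\sqrt{R_j/R_{j+1}}$ lies in $[1,\gamma]$. It determines $\pi_j\in[0,1]$. Call stage $j$ *active* if $\alpha_j>1$. In that case (2) gives $b_jR_j\le1$.

Put $w_j=(b_jR_j)^{1/4}$ at active stages and $w_j=0$ elsewhere. Set

$$Q=1+\sum_jw_j,\qquad q_j=\frac{w_j}{2Q},\qquad a_1=\frac{\sqrt R}{48Q^2}.$$

Define the remaining $a_j$ and $\eta_j$ by (3), with $\eta_j=0$ at inactive stages. Since $\prod_j(1-q_j)\ge1/2$, we have

$$a_j\le2a_1\sqrt{R_j/R}=\frac{\sqrt{R_j}}{24Q^2}.$$

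At an active stage, $\pi_j\beta\le\pi_j\gamma\le\alpha_j$, so (3) gives $\eta_j\le2a_j/q_j$. Therefore

$$\eta_j\sqrt{b_j}\le\frac{w_j}{6Q},\qquad a_{N+1}\le\frac1{24\sqrt n}. \tag{6}$$

All parameters are thus admissible, and Lemma 2 proves properties 1 and 2.

**Indistinguishability.** Let $\psi$ indicate that the estimate is positive. Starting from $\mathcal D_s$, set the $\eta_j$ to zero one at a time. By Lemma 4 and (6), this changes $\Pr(\psi=1)$ by at most $\sqrt{3/2}/6$ in total.

Then set the mean of $y$ to zero. This step has divergence at most $na_{N+1}^2$, so it changes the probability by at most $1/(24\sqrt2)$.

The two changes sum to less than $1/4$, and the final distribution does not depend on $s$. Hence $\Pr(\psi=1)$ differs by at most $1/2$ between $\mathcal D_+$ and $\mathcal D_-$. Under one of them, the estimate misses $sa_1$ by at least $a_1$ with probability at least $1/4$. Its MSE is then at least

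$$\frac{a_1^2}{4}=\frac{R}{96^2Q^4}.$$

**Bounding $Q$.** In general $Q\le N+1$. With equal budgets, the active stages, if any, form an interval $k,\dots,N$, and $R_j=\gamma^2R_{j+1}$ for $j>k$. Thus $w_k\le1$ and $w_{k+1+i}\le\gamma^{-i/2}$. This gives

$$Q\le2+(1-\gamma^{-1/2})^{-1},$$

which depends only on $K$. ∎

## E Proof of Theorem 2

We will use the telescoping identity

$$(\gamma-1)\sum_j(1-\lambda_j)\Gamma_{j-1}=\Gamma_N-1. \tag{7}$$

**Equal budgets.** We give two estimators and choose the one with the smaller bound.

First take all $\lambda_j=0$ and $n_j=n$. Each fitted predictor is determined by the next predictor and one histogram, so no bits are needed. Lemma 1 and (7) give MSE at most $C_KS^2\gamma^{2N}/n$. Outputting zero has MSE at most $K^2$. Together these settle the case $b=1$.

Second, backpropagate $m$ samples. At each cut, round every coordinate without bias to a grid of spacing $1/(N\sqrt d)$. Each rounding error has norm at most $1/N$ and is later amplified by at most $K$. All propagated vectors therefore have norm at most $2K$, and each needs at most

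$$\ell_0=d\big\lceil\log_2(4KN\sqrt d+1)\big\rceil$$

bits. The estimate is unbiased, with MSE at most $4K^2/m$.

Take $m=\min\{n,\lfloor(b-1)/\ell_0\rfloor\}$, and output zero if $m=0$. The MSE is then at most $8K^2\ell_0\max\{1/n,1/b\}$. This proves part 1.

**Unequal budgets.** Let $\ell=Sdp$, where the precision $p$ is chosen below. Put

$$m_j=\lfloor(b_j-1)/\ell\rfloor\ge b_j/(2\ell).$$

Let $R'_j$ solve (2) with $m_j$ in place of $b_j$. Backward induction gives $R'_j\le2\ell R_j$.

Set $\lambda_j=0$ if $\gamma^2R'_{j+1}\le1/m_j$, and $\lambda_j=1$ otherwise. In the first case $R'_j=\gamma^2R'_{j+1}$. In the second, $R'_j=\max\{R'_{j+1},1/m_j\}$. Choose

$$n_j=\min\big(\{n\}\cup\{m_k:k\ge j,\ \lambda_k=1\}\big).$$

Then $1/n_j\le R'_j$ and $\Gamma_{j-1}^2R'_j\le R'_1$. Lemma 1 gives

$$\tilde\Delta\le(1+KN)K^2S\sqrt{2\ell R}.$$

A cut with $\lambda_j=0$ carries one table of at most $Sd$ numbers. A cut with $\lambda_j=1$ carries at most $m_jd$ numbers. At $p$ bits per number, both fit the budget.

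It remains to choose $p$. Let $\Lambda=2K\sqrt d$. Tabular averaging does not increase the largest absolute entry, and $\|A_jx\|_2\le(\Lambda/2)\|x\|_\infty$. Round all transmitted numbers to a grid of spacing $\Lambda^{-N}/\sqrt n$. By induction over the cuts, they have size at most $\Lambda^{N+1}$, and the output changes by at most $1/\sqrt n\le\sqrt R$. So $p=O(N\log\Lambda+\log n)$ suffices. ∎

## F Proof of Theorem 3

By Lemma 1 and (7),

$$\tilde\Delta\le\Big(1+K\,\frac{\Gamma-1}{\gamma-1}\Big)r(n)\le\frac{2K}{K-1}\,\Gamma\,r(n).$$

This is the upper bound.

For the lower bounds, take the example of Section 5 with $\pi_j=1$ and $q_j=0$. The cut observations are constant, so $\hat\Pi_j$ averages over all samples.

Introduce random indices $I_1,\dots,I_N$, independent of the data. The index $I_1$ is uniform on $\{1,\dots,n\}$. For $j\ge2$, set $I_j=I_{j-1}$ with probability $\lambda_j$, and otherwise redraw it uniformly. Let $F$ count the sign changes in $\sigma_{I_1},\dots,\sigma_{I_N}$. By (1), the estimate equals

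$$\mathbb E_I\big[e_1^\top P_{\sigma_{I_1}}\cdots P_{\sigma_{I_N}}e_1\,y_{I_N}\big]=\gamma\,\mathbb E_I\big[K^Fy_{I_N}\big]=\sum_i\omega_iy_i,$$

where the weights $\omega_i\ge0$ depend on the data only through the signs $\sigma_1,\dots,\sigma_n$. Let $W=\sum_i\omega_i$.

Fix the set of redraw times. The drawn indices are distinct with probability at least $1-\binom N2/n\ge1/2$. When they are distinct, their signs are independent and uniform, so each redraw contributes an independent factor of mean $\gamma$. Averaging over redraw times gives

$$\mathbb EW\ge\frac\gamma2\prod_{j=2}^N\big(\lambda_j+(1-\lambda_j)\gamma\big)\ge\frac\Gamma2 .$$

First let $y$ be a fair sign. Lemma 2 applies with all $a_j=0$, so (A) and (B) hold and the true gradient is zero. Then

$$\tilde\Delta^2=\mathbb E\sum_i\omega_i^2\ge\frac{\mathbb EW^2}{n}\ge\frac{\Gamma^2}{4n}.$$

Next replace $y$ by the constant $\epsilon_0/\beta\le1$. At every cut, $G_j=y(\gamma e_1+\sigma\beta e_2)$ and $h_j=y\gamma e_1$. Hence $\epsilon\le\epsilon_0$. The true gradient is $\gamma y$, while the estimate has mean $y\,\mathbb EW$. The bias is therefore at least $(\Gamma/2-\gamma)\epsilon_0/\beta$. ∎
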